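# Lossless Local Conditions for Decentralized Static Output Feedback Design of Large Scale Switched T-S Systems with Arbitrary Memberships

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies decentralized static output feedback $H_\infty$ control of $n$ interconnected switched Takagi-Sugeno subsystems under arbitrary switching and membership signals. Matrix inequalities on overlapping neighborhoods are shown to be sufficient and, up to an arbitrarily small loss $\varepsilon$ in the attenuation levels, necessary. For given gains they are Linear Matrix Inequalities (LMIs). Suppose that the network has polynomial growth and bounded local data, and that the levels are bounded and achievable with bounded gains and stability constants. Then neighborhoods of radius $O(\ln(1/\varepsilon))$ suffice, and the total size of the conditions is linear in $n$. For fixed tolerances, the gains are also computed in time linear in $n$ in two cases. If the treewidth is bounded, time-invariant gains meet every level within $\varepsilon$. On lattices of any fixed dimension, periodic gains stabilize the network and meet the levels within $\varepsilon$ outside an arbitrarily small fraction of the subsystems. In contrast, finding time-invariant stabilizing gains is NP-hard on the plane lattice.**

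## I. INTRODUCTION

Power grids, water networks and road traffic consist of many small units, each interacting with a few others. When the units are nonlinear and change their operating modes, they can be described by interconnected switched Takagi-Sugeno (T-S) models. A design method for such models should not reject feasible specifications, and its cost should grow slowly with the number $n$ of subsystems.

Jabri, Belkhiat, Guelton and Manamanni [1] proposed LMI conditions for the decentralized static output feedback $H_\infty$ control of these systems; see [2] for a related tracking problem. The conditions of [1] are written subsystem by subsystem, but they are only sufficient. They assume bounds on the derivatives of the memberships, and the Lyapunov function is a sum of functions of the individual states.

Exact conditions are known for a switched linear system treated as a whole, both for gain analysis [3]-[5] and, in the work of Chesi and Colaneri [6], for structured synthesis. In a network they involve all combinations of local modes, whose number is exponential in $n$. Motee and Sun [7] obtained necessary and sufficient local tests, which concern the stability of a given time-invariant linear network. Locality has also been used in distributed linear quadratic control [8], [9], where the controllers communicate. Without structural assumptions, static output feedback stabilization is NP-hard [10], [11], and even complete for the existential theory of the reals [12].

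This paper obtains exactness and linear complexity together for the problem of [1], with arbitrary membership signals and no derivative bounds.

- Theorem 1 gives conditions that recover, within any $\varepsilon>0$, the levels achieved by any bounded, locally scheduled static gains. Under the growth and boundedness assumptions of Definition 2, their size is linear in $n$ and quasi-polynomial in $1/\varepsilon$.
- Under the same assumptions, Theorem 2 computes the gains in time linear in $n$. It gives time-invariant gains for bounded treewidth. On lattices it gives periodic gains, and a small fraction of the subsystems then has only a weaker attenuation guarantee.
- A final proposition shows that time-invariant gains cannot be required in the lattice case unless P = NP.

Several tools are borrowed: vector Lyapunov functions and overlapping decompositions [13], Euler steps for convex Lyapunov functions [14], maxima of quadratic forms linked by a graph [4], [15], exponential weights [16], and shifted grids [17]. Time-varying gains were used in [18] to remove decentralized fixed modes. Here they join controllers designed independently on different parts of the network.

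Section II states the problem. Section III contains the results and their proofs. Section IV treats an example for which no separable Lyapunov function exists.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Consider the plant of [1], written for $i=1,\dots,n$ as

$$\dot x_i=A_i(\theta_i)x_i+B_i(\theta_i)u_i+\sum_{\alpha\ne i}F_{i\alpha}(\theta_i)x_\alpha+\sum_{\alpha}G_{i\alpha}(\theta_i)w_\alpha,\qquad y_i=C_i(\theta_i)x_i. \tag{1}$$

Here $x_i,u_i,y_i,w_i$ are the local state, input, output and disturbance. The measured parameter $\theta_i=(j,h)$ consists of the active mode $j$ and of its membership vector $h$, which lies in a unit simplex. Thus $A_i(j,h)=\sum_s h_sA_{ijs}$, and likewise for the other matrices. Every measurable signal $\theta=(\theta_1,\dots,\theta_n)$ is admissible. This covers all switching laws and all membership functions.

The plant comes with an undirected graph on $\{1,\dots,n\}$ such that $F_{i\alpha}$ and $G_{i\alpha}$ vanish for distinct non-adjacent $i,\alpha$. The graph is assumed connected, since components can be treated separately.

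**Notations**: $d$ is the graph distance and $|\cdot|$ is the Euclidean norm. The symbol $\|\cdot\|$ denotes the $L_2$ norm of a signal or the spectral norm of a matrix. For a set $W$ of subsystems, $x_W$ stacks their states, and $W^+$ is the union of $W$ and its neighbors. The vector of ones is $\mathbf 1$, and $(*)$ is a block determined by symmetry.

Unless stated otherwise, a *law* is a time-invariant decentralized feedback

$$u_i=K_i(\theta_i)y_i \tag{2}$$

with bounded Borel functions $K_i$. This includes parallel distributed compensation (PDC) and the non-PDC laws of [1]. The closed loop is written

$$\dot x=\mathbf A(\theta)x+\mathbf G(\theta)w. \tag{3}$$

The laws designed below have a particular form. Triangulate each membership simplex, let $\beta_\nu$ be the piecewise affine hat function of the node $\nu$, and put

$$K_i(j,h)=\sum_\nu\beta_\nu(h)K_{ij\nu}. \tag{4}$$

The family $(K_{ij\nu})_{j,\nu}$ is the *gain table* of subsystem $i$. The trivial triangulation gives PDC.

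**Problem 1**: Given $\gamma_1,\dots,\gamma_n\geq0$, find a law that achieves these levels in the following sense.

**Definition 1**: A law *achieves the levels* $\gamma$ if the following hold for all admissible $\theta$.

- **Condition 1** *(Stability)*: For $w=0$ and $t\ge t_0$, $|x(t)|\le M_0e^{-\lambda_0(t-t_0)}|x(t_0)|$, with constants $M_0,\lambda_0>0$ independent of $\theta$.
- **Condition 2** *(Robustness)*: For $x(0)=0$ and $w\in L_2$, $\|x_i\|^2\le\gamma_i\|w\|^2$ for every $i$.

Condition 2 is criterion (7) of [1], with $\gamma_i=\varsigma_i^2$.

**Definition 2**: Let $b\ge1$ and $D\ge0$ be integers. The plant is *of class* $(b,D)$ if:

- the local dimensions, the numbers of local modes and rules, and the norms of the matrices in (1) are at most $b$;
- each ball of radius $\rho$ in the graph has at most $b(2\rho+1)^D$ vertices.

Levels $\gamma\in[0,b]^n$ are *$b$-achievable* if some law with $\|K_i(\theta_i)\|\le b$ achieves them with $M_0=b$ and $\lambda_0=1/b$.

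*Remark 1*: Any single plant with achievable levels satisfies Definition 2 for $b$ large enough. The definition serves only to obtain estimates that are uniform in $n$.

Below, $c$ denotes positive constants depending only on $(b,D)$. Call a block matrix *sparse* if its blocks vanish for $d(i,\alpha)>1$. By the Schur test, its norm is at most $3^Db$ times the largest norm of a block. In particular, for gains of norm at most $2b$,

$$\|\mathbf A(\theta)\|,\ \|\mathbf G(\theta)\|\le a:=3^Db(b+2b^3). \tag{5}$$

The following lemma applies the weighting argument of [16].

***Lemma***: Consider a plant of class $(b,D)$ and a law showing that $\gamma$ is $b$-achievable. Put $\kappa=\ln(1+1/(2ab^2))$. Fix $k$ and $R\geq0$, and let $\Lambda=\mathrm{diag}_i\big(e^{-\kappa\min(d(k,i),R)}I\big)$. On every finite horizon, the solutions of

$$\dot\xi=\mathbf A(\theta)\xi+\mathbf G(\theta)w+f \tag{6}$$

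satisfy

$$\|\xi_k\|\le\sqrt{\gamma_k}\,\|w\|+2b^2\|\Lambda f\|+b^2|\xi(0)|. \tag{7}$$

**Proof**: Use superposition. The contributions of $w$ and $\xi(0)$ are bounded by Conditions 2 and 1 respectively. Now let $w=0$ and $\xi(0)=0$. By Condition 1, the gain from $f$ to $\xi$ is at most $b^2$. The signal $\Lambda\xi$ solves (6) with the input $\Lambda f+(\Lambda\mathbf A\Lambda^{-1}-\mathbf A)\Lambda\xi$. The Schur test gives $\|\Lambda\mathbf A\Lambda^{-1}-\mathbf A\|\le a(e^\kappa-1)=1/(2b^2)$. Hence $\|\Lambda\xi\|\le b^2\|\Lambda f\|+\frac12\|\Lambda\xi\|$. Finally, $\|\xi_k\|\le\|\Lambda\xi\|$. ∎

## III. LMI BASED DECENTRALIZED CONTROLLER DESIGN

Associate with each subsystem $k$ a set of subsystems $W_k\ni k$, called its *window*. Windows may overlap. Put $\zeta=(x_{W_k^+},w_{W_k^+})$ and define $J_k$ by $J_k\zeta=x_{W_k}$.

A *label* $v$ of the window chooses, for each $i\in W_k$, a mode $j$ and three nodes $\nu,\nu',\nu''$, not necessarily distinct, of one cell of the corresponding triangulation. Define $M_{kv}$ by letting block $i\in W_k$ of $M_{kv}\zeta$ be

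$$\big[A_i(j,\nu)+B_i(j,\nu)K_{ij\nu'}C_i(j,\nu'')\big]x_i+\sum_{\alpha\ne i}F_{i\alpha}(j,\nu)x_\alpha+\sum_\alpha G_{i\alpha}(j,\nu)w_\alpha .$$

For scalars $g_k,\tau_{k\alpha}\ge0$, define the symmetric matrix $Q_k$ by

$$\zeta^TQ_k\zeta=g_k|w_{W_k^+}|^2+\sum_{\alpha\in W_k^+}\tau_{k\alpha}|x_\alpha|^2-|x_k|^2 .$$

Finally, choose a step $\Delta>0$, nonempty finite index sets $\mathcal I_k$, and maps $\pi_k$ assigning an index in $\mathcal I_k$ to each pair of an index and a label. The conditions on the gains, the scalars and the matrices $P_{km}\succeq0$ are, for all $k$, all $m\in\mathcal I_k$ and all labels $v$,

$$\begin{bmatrix}J_k^TP_{k,\pi_k(m,v)}J_k+\Delta Q_k&(*)\\ P_{km}(J_k+\Delta M_{kv})&P_{km}\end{bmatrix}\succeq0, \tag{8}$$

$$g_k+\sum_{\alpha\in W_k^+}\tau_{k\alpha}\gamma_\alpha<\gamma_k. \tag{9}$$

They are LMIs in $(P,g,\tau)$ for given gains, and in $(K,g,\tau)$ for given $P$. They are not jointly convex; Theorem 2 deals with the joint search.

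***Theorem 1***:

(i) If (8) and (9) hold, then the law (4) achieves levels strictly smaller than $\gamma$ in every component.

(ii) Let the plant be of class $(b,D)$, let $\gamma$ be $b$-achievable, and let $0<\varepsilon\le1/2$. Then (8) and (9) are feasible for the levels $\gamma_i+\varepsilon$, with windows that are balls of radius $R\le c\ln(1/\varepsilon)$. At most
$$n\exp\big(c\ln^{2D+1}(1/\varepsilon)\big)$$
inequalities are needed, each of order at most $c\ln^D(1/\varepsilon)$.

(iii) For any plant (1), conditions (8) and (9) are feasible for some choice of windows, triangulations, $\Delta$, $\mathcal I_k$ and $\pi_k$ if and only if some law (2) achieves levels strictly smaller than $\gamma$ in every component.

**Proof of (i)**: Put $V_k(x_{W_k})=\max_m x_{W_k}^TP_{km}x_{W_k}$. This function is convex and nonnegative. By the Schur complement, (8) is equivalent to

$$(J_k+\Delta M_{kv})^TP_{km}(J_k+\Delta M_{kv})\preceq J_k^TP_{k,\pi_k(m,v)}J_k+\Delta Q_k. \tag{10}$$

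Thus $V_k(x_{W_k}+\Delta M_{kv}\zeta)\le V_k(x_{W_k})+\Delta\zeta^TQ_k\zeta$ for every label.

Since $h=\sum_\nu\beta_\nu(h)\nu$, the velocity $\dot x_{W_k}$ is a convex combination of the vectors $M_{kv}\zeta$. The weights are the products over $i\in W_k$ of $\beta_\nu\beta_{\nu'}\beta_{\nu''}$. By convexity, the last inequality also holds with $\dot x_{W_k}$ in place of $M_{kv}\zeta$. A directional derivative of a convex function is at most the corresponding difference quotient. Hence, almost everywhere along (3),

$$\dot V_k\le g_k|w|^2+\sum_{\alpha\in W_k^+}\tau_{k\alpha}|x_\alpha|^2-|x_k|^2. \tag{11}$$

Let $\mathcal T=(\tau_{k\alpha})$, completed by zeros. By (9), $\gamma>0$ and $\mathcal T\gamma<\gamma$. So $\mathcal T$ has spectral radius below one, and $(I-\mathcal T)^{-1}\ge I$ entrywise.

***Condition 1***: Let $w=0$, $\psi^T=\mathbf 1^T(I-\mathcal T)^{-1}$ and $a_0>\sup_\theta\|\mathbf A(\theta)\|$. By (11), $\sum_k\psi_k\dot V_k\le-|x|^2$. The function $\sum_k\psi_kV_k+|x|^2/(4a_0)$ lies between two positive multiples of $|x|^2$, and its derivative is at most $-|x|^2/2$. Uniform exponential stability follows.

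***Condition 2***: Let $x(0)=0$ and $X_k=\int_0^t|x_k|^2$. Integrating (11) gives $(I-\mathcal T)X\le g\|w\|^2$. Hence $X\le(I-\mathcal T)^{-1}g\,\|w\|^2$, and $(I-\mathcal T)^{-1}g<\gamma$ by (9). ∎

**Proof of (ii)**: Let $K^*$ be a law showing that $\gamma$ is $b$-achievable, with closed-loop matrices $\mathbf A,\mathbf G$. Let $\eta\le\varepsilon$ be the reciprocal of a positive integer, to be fixed in Step 4. Put

$$\Delta=\eta,\qquad R=\lceil\kappa^{-1}\ln(1/\eta)\rceil,\qquad N=b(2R+3)^D,\qquad H=32b^4(b+1)/\varepsilon .$$

Let $W_k$ be the ball of radius $R$ about $k$, so that $|W_k^+|\le N$.

Use the edgewise subdivision [19] of each simplex. It has at most $\eta^{-b}$ cells, and two nodes of a cell differ by at most $\eta$ in each coordinate. Obtain $K_{ij\nu}$ by rounding the entries of $K_i^*(j,\nu)$ to $\eta\mathbb Z$. The error has norm at most $b\eta$, so $\|K_{ij\nu}\|\le2b$ and $\|M_{kv}\|\le2a$.

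Fix $k$ and omit it from $W,J,M_v$. The window may be unstable when cut out of the network. Its matrices will therefore be taken from a storage function of the whole network.

*Step 1: global quadratic forms.* The Cauchy-Schwarz inequality with weights $\gamma_k,\varepsilon/8,\varepsilon/8$ turns (7) into
$$\|\xi_k\|^2\le(\gamma_k+\varepsilon/4)\|w\|^2+H\|\Lambda f\|^2+H|\xi(0)|^2 .$$
Put $\sigma=(\gamma_k+\varepsilon/3)|w|^2+2H|\Lambda f|^2-|\xi_k|^2$. For a fixed signal $\theta$ on a finite horizon, the solutions of (6) satisfy
$$-\int\sigma\,dt\le H|\xi(0)|^2-\frac{\varepsilon}{12}\|w\|^2-H\|\Lambda f\|^2 .$$
The left side is a bounded quadratic form in $(\xi(0),w,f)$ whose restriction to $(w,f)$ is uniformly negative definite. Its maximizer over $(w,f)$ is therefore linear in $\xi(0)$, and its maximum has the form $\xi(0)^T\Pi\xi(0)$. The choice $w=0$, $f=0$ and the displayed bound give $0\preceq\Pi\preceq HI$. Let $\mathcal F$ be the set of these matrices, over all signals and all finite horizons.

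Take $\Pi\in\mathcal F$ and a constant parameter value $\theta^\circ$. Precede a signal defining $\Pi$ by $\theta^\circ$ for a time $\Delta$, and let $\Pi'\in\mathcal F$ be the resulting matrix. Concatenating inputs shows that every solution of (6) with $\theta=\theta^\circ$ satisfies

$$\xi(\Delta)^T\Pi\xi(\Delta)\le\xi(0)^T\Pi'\xi(0)+\int_0^\Delta\sigma\,dt. \tag{12}$$

*Step 2: restriction to the window.* Given a label $v$, take $\theta_i^\circ=(j,\nu')$ for $i\in W$ and any value elsewhere. Evaluate $\mathbf A,\mathbf G$ at $\theta^\circ$. Let $\iota$ be extension by zero from $W$ to the network, and let $\chi=\iota\iota^T$. Given $\zeta$, extend its two parts by zero to constant vectors $x,w$.

The path $\xi(t)=\iota(J+tM_v)\zeta$, $0\le t\le\Delta$, solves (6) with
$$f=\big[\iota M_v\zeta-\chi(\mathbf Ax+\mathbf Gw)\big]+\big[\chi(\mathbf Ax+\mathbf Gw)-\mathbf A\chi x-\mathbf Gw\big]-t\mathbf A\iota M_v\zeta .$$
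The first bracket is obtained from $x,w$ through sparse matrices with blocks of norm at most $c\eta$. The last term has norm at most $2a^2\eta|\zeta|$. The second bracket has norm at most $4a|\zeta|$ and vanishes at every $i$ with $d(k,i)<R$. At the other subsystems, $\Lambda$ equals $e^{-\kappa R}\le\eta$. Altogether, $|\Lambda f|\le c\eta|\zeta|$.

Moreover, $|\xi_k(t)|^2\ge|x_k|^2-c\eta|\zeta|^2$ and $H\eta\le H\varepsilon\le c$. With $\Pi_W=\iota^T\Pi\iota$, inequality (12) becomes

$$\zeta^T(J+\Delta M_v)^T\Pi_W(J+\Delta M_v)\zeta\le\zeta^TJ^T\Pi'_WJ\zeta+\Delta\big[(\gamma_k+\varepsilon/3)|w|^2-|x_k|^2+c\eta|\zeta|^2\big]. \tag{13}$$

The matrix $\Pi'$ depends on $\Pi$ and $v$, but not on $\zeta$.

*Step 3: rounding.* Let $\mathcal G_k$ be the finite set of symmetric matrices acting on $x_W$, with entries in $\frac{\eta^2}{bN}\mathbb Z$, such that $0\preceq P\preceq(H+2)I$. For $\Pi\in\mathcal F$, round the entries of $\Pi_W$ to this grid and add $\eta^2I$. Since the order of $\Pi_W$ is at most $bN$, the result $P$ satisfies
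$$\Pi_W\preceq P\preceq\Pi_W+2\eta^2I,\qquad P\in\mathcal G_k .$$
Let the $P_{km}$ be the distinct matrices so obtained. For each $m$, choose one $\Pi$ that rounds to $P_{km}$, and let $\pi_k(m,v)$ be the index of the rounding of $\Pi'$.

Replacing $\Pi_W,\Pi'_W$ in (13) by their roundings costs at most $2(1+2a)^2\Delta\eta|\zeta|^2$. So (13) holds for the rounded matrices, with a constant $c_1=c_1(b,D)$ in place of $c$.

*Step 4: parameters.* Put $\tau=c_1\eta$. Since $N\le c\eta^{-1/2}$, the choice $\eta=1/\lceil c_2\varepsilon^{-2}\rceil$ with $c_2=c_2(b,D)$ large enough gives

$$\tau N(b+1)\le\varepsilon/6. \tag{14}$$

Take $\tau_{k\alpha}=\tau$ and $g_k=\gamma_k+\varepsilon/2$. Step 3 and $\tau\le\varepsilon/6$ give (10). By (14),
$$g_k+\tau\sum_{\alpha\in W_k^+}(\gamma_\alpha+\varepsilon)\le\gamma_k+2\varepsilon/3,$$
so (9) holds for the levels $\gamma_i+\varepsilon$.

Finally, $R\le c\ln(1/\varepsilon)$ and $N\le c\ln^D(1/\varepsilon)$. Each window has at most $\varepsilon^{-cN}$ labels, and $|\mathcal G_k|\le\varepsilon^{-cN^2}$. The order of (8) is at most $3bN$. These are the stated bounds. ∎

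**Proof of (iii)**: One direction is (i). For the other, the levels $\gamma_i-\varepsilon$ are achievable for some $\varepsilon\in(0,1/2]$. Apply (ii) to them, using Remark 1. ∎

*Remark 2*: The leading diagonal block of the LMIs of [1] forces every $A_{ijs}$ to be Hurwitz, whereas Theorem 1 allows unstable subsystems. In addition, inequality (14) of [1] contains jump factors $\mu$, which must prevent growth under arbitrary switching. With $\mu\le1$ and at least two modes, imposing it for all pairs of rules forces the Lyapunov matrices of a subsystem to coincide. The derivative bounds of [1] then bring no benefit.

We now compute the gains. A *placement* of the network is a map $\varphi:\{1,\dots,n\}\to\mathbb Z^D$ that takes each value at most $b$ times and satisfies $|\varphi(i)-\varphi(\alpha)|_\infty\le1$ for adjacent $i,\alpha$. Running times count arithmetic operations and comparisons.

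***Theorem 2***: Consider a plant of class $(b,D)$, levels $\gamma\in[0,b]^n$ and a tolerance $0<\varepsilon\le1/2$, all with rational data. In each case below, an algorithm either reports correctly that $\gamma$ is not $b$-achievable, or returns the controller described.

(a) Suppose that the graph has treewidth at most $b$. The running time is at most $n\exp(\varepsilon^{-c})$. The controller is a time-invariant law (4) achieving the levels $\gamma_i+\varepsilon$.

(b) Suppose that a placement in $\mathbb Z^D$, $D\geq 1$, and a rational $0<\delta<1$ are given. The running time is at most $C(b,D,\varepsilon,\delta)\,n$. The controller has the form (4), with gain tables that are piecewise constant and periodic in time, and it has the following properties.

- Condition 1 holds, and $\|x\|^2\le\Gamma\|w\|^2$ for $x(0)=0$. The constants $M_0,\lambda_0,\Gamma$ depend only on $(b,D,\varepsilon)$.
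- There is a set of at least $(1-\delta)n$ subsystems whose tables are constant and for which Condition 2 holds with the levels $\gamma_i+\varepsilon$.

In (b), the local controllers share a clock but exchange no measurements.

**Proof**: Keep the parameters of the proof of Theorem 1(ii), with $c_1$ rational. They do not depend on $K^*$. Consider only gain tables whose matrices have entries in $\eta\mathbb Z$ and norm at most $2b$. Each subsystem has at most $\exp(\varepsilon^{-c})$ such tables.

Say that window $k$ *passes* if (8) holds for some nonempty family of matrices from $\mathcal G_k$ and some $\pi_k$. This depends only on the tables in $W_k$. To decide it, start from $\mathcal G_k$ and repeatedly delete a matrix which, for some label, has no remaining successor satisfying (8). No member of a feasible family is ever deleted, and a nonempty final set is feasible. The test takes at most $\exp(\varepsilon^{-c})$ operations.

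A passing window has a function $V_k$ satisfying (11), with

$$g_k=\gamma_k+\varepsilon/2,\qquad\tau_{k\alpha}=\tau,\qquad\tau N\le1/4,\qquad0\le V_k\le(H+2)|x_{W_k}|^2. \tag{15}$$

If $\gamma$ is $b$-achievable, the proof of Theorem 1(ii) provides tables for which all windows pass.

***Case (a)***: For fixed $b$, a tree decomposition of width at most $b$ with $O(n)$ bags is found in linear time [20]. Replace each bag by its $R$-neighborhood. The new bags containing $i$ correspond to the old bags meeting the connected set $W_i$, so they form a subtree. We thus obtain a tree decomposition with bags of size at most $(b+1)N$, in which every window lies in a bag.

Apply dynamic programming [21]. Working from the leaves, keep those assignments of tables to a bag that make its windows pass and agree with some kept assignment of each child. Either no assignment survives at the root, or backtracking gives tables for which all windows pass. In the second case, Theorem 1(i) applies. The cost is at most $n\exp(\varepsilon^{-c})$.

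***Case (b)***: Controllers are designed independently on large cubes. They may be incompatible along the seams between cubes, so the seams are moved periodically.

*Step 1: construction.* Let $T$, $L>D$, $\ell>R$ and $S\ge3\ell L$ be positive integers, and let $o\in\{0,\dots,S-1\}$. They will be chosen in this order. The period $LT$ is divided into phases $p=0,\dots,L-1$ of length $T$. Put
$$z_p(i)=\big\lfloor(\varphi(i)-(o+3\ell p)\mathbf 1)/S\big\rfloor\in\mathbb Z^D .$$
The cluster $z$ consists of all $k$ such that $z_p(k)=z$ for some $p$. It has at most $b(2S)^D$ members.

For each nonempty cluster, search exhaustively for tables $K^z$, on the union of the windows of its members, that make all these windows pass. If a search fails, $\gamma$ is not $b$-achievable. Otherwise, subsystem $i$ uses the table $K_i^{z_p(i)}$ during phase $p$.

In each coordinate, the seams of phase $p$ are the points of $o+3\ell p-\frac12+S\mathbb Z$. Any two seams, of the same phase or of different phases, are at least $3\ell$ apart. Hence each coordinate of $\varphi(i)$ is within $\ell$ of at most one seam. It follows that, in all but at most $D$ phases, $z_p$ is constant on the ball of radius $\ell$ about $i$. Call these phases *good* for $i$. During a good phase, (11) and (15) hold for every $k$ with $d(i,k)\le\ell-R$, with functions $V_k$ that may depend on the phase.

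*Step 2: stability.* Let $w=0$ and $\omega_{ik}=2^{-d(i,k)/(R+1)}$. Put
$$E_i=\sum_k\omega_{ik}|x_k|^2,\qquad E_i^{\rm far}=\sum_{d(i,k)>\ell-R}\omega_{ik}|x_k|^2 .$$
Adjacent weights differ by a factor of at most two, so the Schur test gives $\dot E_i\le4aE_i$ in every phase.

In a good phase, define
$$U=\frac{E_i}{16a}+\sum_{d(i,k)\le\ell-R}\omega_{ik}V_k .$$
We have $\omega_{ik}\le2\omega_{i\alpha}$ for $\alpha\in W_k^+$, and each $\alpha$ lies in at most $N$ sets $W_k^+$. Therefore $E_i/(16a)\le U\le C_1E_i$, where $C_1=1/(16a)+2N(H+2)$. For the same reasons,
$$\dot U\le\tfrac14E_i-(E_i-E_i^{\rm far})+2\tau NE_i\le-\frac{U}{4C_1}+E_i^{\rm far}.$$
Choose $T$ such that $16aC_1e^{-T/(4C_1)}\le1/2$. Over a good phase $[t,t+T]$ we obtain
$$E_i(t+T)\le\tfrac12E_i(t)+16a\int_t^{t+T}E_i^{\rm far}.$$
Each of the other phases multiplies $E_i$ by at most $e^{4aT}$. Over one period,

$$E_i(LT)\le e^{4aTD}\Big[2^{D-L}E_i(0)+16a\int_0^{LT}E_i^{\rm far}\Big]. \tag{16}$$

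Put $Z(\rho)=\sum_{m>\rho}b(2m+1)^D2^{-m/(R+1)}$, where $m$ runs over the nonnegative integers. This series converges, and $Z(\rho)\to0$ as $\rho\to\infty$. The growth bound gives
$$|x|^2\le\sum_iE_i\le Z(-1)|x|^2,\qquad\sum_iE_i^{\rm far}\le Z(\ell-R)|x|^2 .$$
Summing (16) over $i$ and using (5) yields
$$|x(LT)|^2\le e^{4aTD}\big[2^{D-L}Z(-1)+16aLTe^{2aLT}Z(\ell-R)\big]\,|x(0)|^2 .$$
Choose $L$ so that the first term contributes at most $1/8$ to the factor. Then choose $\ell$ so that the second term does too.

The norm of the state is now at least halved in each period. Within a period it grows by a factor of at most $e^{aLT}$. This proves Condition 1, and $\|x\|^2\le\Gamma\|w\|^2$ follows with $\Gamma=1+(aM_0/\lambda_0)^2$. None of these constants depends on $n$, $S$ or $o$.

*Step 3: robustness.* Let $\mathcal C=\{o,\dots,o+3\ell L-1\}+S\mathbb Z$. For $q\ge0$, let $\mathcal N_q$ be the set of $k$ such that every coordinate of $\varphi(k)$ is at distance more than $q(R+1)$ from $\mathcal C$.

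For $k\in\mathcal N_0$, the index $z_p(k)$ does not depend on $p$. For $k\in\mathcal N_q$ with $q\ge1$, the set $W_k^+$ lies in $\mathcal N_{q-1}$, and all its members have the same index. So (11) holds at all times with a single function $V_k$. For $x(0)=0$ and $\|w\|=1$, it gives

$$\|x_k\|^2\le\gamma_k+\varepsilon/2+\tau NY_{q-1},\qquad Y_q:=\max_{\alpha\in\mathcal N_q}\|x_\alpha\|^2, \tag{17}$$

where an empty maximum is zero. Thus $Y_0\le\Gamma$ and $Y_q\le b+1+Y_{q-1}/4$. Fix $q$ with $4^q\ge\Gamma$. Then $Y_q\le\frac43(b+1)+1\le3(b+1)$. By (14) and (17), $\|x_k\|^2\le\gamma_k+\varepsilon$ for all $k\in\mathcal N_{q+1}$.

*Step 4: the exceptional set.* A given subsystem lies outside $\mathcal N_{q+1}$ for at most
$$S_0=D\big(3\ell L+2(q+1)(R+1)\big)$$
of the $S$ values of $o$. Take $S=\lceil S_0/\delta\rceil$. By averaging, some $o$ leaves at most $\delta n$ subsystems outside $\mathcal N_{q+1}$. It is found by trying all values before the clusters are formed. There are at most $Ln$ nonempty clusters, and the cost of each search depends only on $(b,D,\varepsilon,\delta)$. ∎

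The next result explains why periodic gains appear in (b). Its instances have bounded local data, and the feasible ones have a stability margin independent of $n$.

***Proposition***: There is an integer $b$ such that the following task is NP-hard. Given a plant of class $(b,2)$ with a placement in $\mathbb Z^2$, for which $\gamma=0$ is $b$-achievable, find a time-invariant law satisfying Condition 1.

**Proof**: Consider the problem of assigning a symbol from $\{1,\dots,m\}$ to each site of a square grid, avoiding listed forbidden pairs at adjacent sites. The lists may depend on the sites. For a suitable fixed $m$ this problem is NP-complete, by the tiling form of the Cook-Levin theorem [22].

Say that $(i,s)$ *conflicts* with $(\alpha,s')$ if this is a forbidden pair at adjacent sites, or if $\alpha=i$ and $s'\ne s$. Put two subsystems without disturbances at each site $i$. The first has one mode and one rule:
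$$\dot p_i=-p_i+r_i+\rho_i\mathbf 1,\qquad\dot q_i=-q_i+u_i,\qquad y_i=p_i,$$
with $p_i,q_i\in\mathbb R^m$. Its law is a constant matrix $K_i$. The second has no actuation, and its state $(r_i,\rho_i)\in\mathbb R^m\times\mathbb R$ obeys
$$\dot r_i=-r_i+\sum\vartheta_{is\alpha s'}(q_\alpha)_{s'}\mathbf e_s,\qquad\dot\rho_i=-\tfrac1{16}\rho_i+\tfrac18\vartheta_i(\rho_i-\mathbf 1^Tq_i).$$
The sum runs over the conflicts, and $\mathbf e_s$ is a unit coordinate vector. The coefficients range over the box $|\vartheta_{is\alpha s'}|\le2m^2$, $0\le\vartheta_i\le1$, whose vertices are the fuzzy rules.

Suppose that $s(i)$ is a valid assignment, and take $K_i=\mathbf e_{s(i)}\mathbf e_{s(i)}^T$. Call component $s(i)$ at site $i$ active. An active component conflicts only with inactive ones. The closed loop is therefore a cascade of five layers:

1. the inactive components of $q$;
2. the active components of $r$;
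3. the triples formed by $\rho_i$ and the active components of $p_i,q_i$;
4. the inactive components of $r$;
5. the inactive components of $p$.

Layers 1, 2, 4 and 5 have state matrix $-I$. For an unforced triple $(\rho,p,q)$, put $d_1=\rho-p$ and $d_2=p-q$. Then
$$\dot\rho=-\rho/16+\vartheta_i(d_1+d_2)/8,\qquad\dot d_1=\dot\rho-d_1,\qquad\dot d_2=d_1-d_2 .$$
On the faces $\rho=7$, $d_1=1$ and $d_2=2$ of the unit ball of the norm $\max(|\rho|/7,|d_1|,|d_2|/2)$, the corresponding derivatives are at most $-1/16$, $-3/16$ and $-1$. So this norm decays exponentially. The couplings between layers are bounded independently of the grid. Hence $\gamma=0$ is $b$-achievable for a fixed $b$.

Conversely, suppose that gains $K_i$ satisfy Condition 1. Then no constant choice of coefficients yields a nonzero equilibrium. In the three tests below, all states and coefficients not mentioned are zero.

- If $\mathbf 1^TK_i\mathbf 1\le1/2$, then $\rho_i=1$, $p_i=\mathbf 1$, $q_i=K_i\mathbf 1$ is an equilibrium for $\vartheta_i=1/(2-2\cdot\mathbf 1^TK_i\mathbf 1)$. So some entry of $K_i$ exceeds $1/(2m^2)$.
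- If this entry is $(K_i)_{s's}$ with $s'\ne s$, then $r_i=p_i=\mathbf e_s$, $q_i=K_i\mathbf e_s$ is an equilibrium for $\vartheta_{isis'}=1/(K_i)_{s's}$. So the entry is diagonal. Let $s(i)$ be its index.
- Suppose that $s=s(i)$ and $s'=s(\alpha)$ form a forbidden pair. Take the states of the second test at both sites, with their respective symbols. They form an equilibrium for $\vartheta_{is\alpha s'}=1/(K_\alpha)_{s's'}$ and $\vartheta_{\alpha s'is}=1/(K_i)_{ss}$.

Thus $s(i)$ is a valid assignment. A polynomial-time algorithm for the stated task would decide the assignment problem: run it up to its time bound, read off $s(i)$, and check the result. ∎

## IV. NUMERICAL EXAMPLE

Consider a ring of $n\ge3$ subsystems with states $x_i=(p_i,q_i)\in\mathbb R^2$, two modes $j_i\in\{1,2\}$ and two rules:

$$\dot p_i=p_i+4q_{i+1}+\tfrac12(h_{i1}-h_{i2})q_i+w_i,\qquad\dot q_i=-4p_{i-1}+(-1)^{j_i}u_i,\qquad y_i=q_i. \tag{18}$$

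**Separable functions fail.** Take any law and any partition of the ring into at least two groups. Freeze the modes and set $h_{i1}=h_{i2}=1/2$. Choose $i$ such that $i$ and $i+1$ lie in different groups. In the principal submatrix of $\mathbf A$ belonging to the group of $i$, the row of $p_i$ reads $\dot p_i=p_i$. This submatrix is therefore unstable.

Suppose that a sum of positive definite $C^1$ functions of the group states were nonincreasing along solutions. At states supported in one group, the gradients of the other terms vanish. Each principal submatrix would then be Lyapunov stable, a contradiction. The Lyapunov functions of [1] thus fail for all gains, even after the subsystems are merged into two or more disjoint groups.

**Overlapping windows succeed.** Take $u_i=-5(-1)^{j_i}y_i$ and $\Omega_i=4p_i^2+6p_iq_{i+1}+4q_{i+1}^2$. Then
$$4\Omega_i=(4p_i+3q_{i+1})^2+7q_{i+1}^2=(3p_i+4q_{i+1})^2+7p_i^2,$$
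and
$$\dot\Omega_i=-4\Omega_i+2(4p_i+3q_{i+1})\big(\tfrac12(h_{i1}-h_{i2})q_i+w_i\big)\le-2\Omega_i+q_i^2+4w_i^2 .$$
On the window $W_k=\{k-1,k,k+1\}$, the quadratic form $V_k=\frac27(\Omega_{k-1}+\Omega_k)$ satisfies
$$\dot V_k\le\tfrac87|w_{W_k^+}|^2+\tfrac27\big(|x_{k-1}|^2+|x_k|^2\big)-|x_k|^2 .$$

Use the trivial triangulations and one matrix per window. For small $\Delta$, the term of order $\Delta^2$ in (10) is absorbed by an arbitrarily small increase of $g_k$ and of all the $\tau_{k\alpha}$. For a common level $\gamma$, condition (9) can then be met whenever $\frac87+\frac47\gamma<\gamma$. Theorem 1 thus certifies stability and every level $\gamma>8/3$, for all $n\geq3$, with windows of radius one.

## V. CONCLUSION

For arbitrary switching and membership signals, local inequalities on overlapping windows characterize the levels that decentralized static gains can strictly achieve. Under polynomial growth and uniform bounds, their total size is linear in $n$. The design time is also linear, with time-invariant gains for bounded treewidth, and with periodic gains and a small exceptional set on lattices.

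The constants in the design algorithms are very large, so Theorem 2 is a complexity result and does not yet give a practical solver. Necessity is not claimed for one prescribed set of membership functions or for rate-limited memberships. It remains open whether the exceptional set in Theorem 2(b) can be removed.
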